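\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Pr{\mathbb{P}}\def\N{\mathcal{N}}
\def\MI{\mathcal{I}}\def\I{\mathbf{I}}\def\ERR{\mathrm{ERR}}\def\SVD{\mathtt{SVD}}
\def\tU{\widetilde U}\def\tG{\widetilde G}\def\tA{\widetilde A}\def\tS{\widetilde\Sigma}
\def\tx{\widetilde x}\def\ty{\widetilde y}\def\td{\widetilde d}\def\tg{\widetilde\gamma}
\def\hS{\widehat\Sigma}\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\col}{col}\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Minimax Rates for Data Filtering\\ in Multimodal Contrastive Learning}
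\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Image--text corpora collected from the web contain many mismatched pairs, and a common remedy is to filter them with a teacher model. For a linear model with $n$ pairs, clean fraction $\eta$ and isotropic noise, Pareek, Oh and Du state that filtering lowers the error from $1/(\eta\sqrt n)$ to $1/\sqrt{\eta n}$ or $1/\sqrt n$. We determine the optimal error up to absolute constants. It is governed by an effective clean fraction $\kappa\in[\eta^2,\eta]$, which is of order $\eta$ once the mutual information of a clean pair exceeds $\log(1/\eta)$. We show that $(i)$ one round of debiased filtering at an explicit threshold handles arbitrary unknown noise covariances, with a matching lower bound, and $(ii)$ for isotropic noise, the better of this method and PCA is minimax optimal in all parameters and improves on both stated bounds. We also show that the original algorithm has to be changed: on some instances its error is at least of order $1/(\eta\sqrt n)$ at every threshold, contrary to the stated guarantee.
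\end{abstract}

\section{Introduction}

Models such as CLIP \cite{clip} are trained on web crawls in which many captions have little to do with their images. Discarding most of such a corpus can improve the trained model \cite{datacomp}. A standard way to decide what to discard is \emph{teacher-based filtering}: one model scores the pairs, and a second model is trained on those that score well \cite{dfn}.

Pareek, Oh and Du \cite{pod} studied this Train-Filter-Train pipeline in a Gaussian model with latent dimension $r$, where each pair is correctly matched with probability $\eta$. Without filtering, the error scales as $1/(\eta\sqrt n)$. Their main theorem states that filtering replaces the factor $1/\eta$ by $\min\{1/\sqrt\eta,r\}$. It assumes isotropic noise, leaves the dependence on the signal-to-noise ratio (SNR) as an unspecified polynomial, and has no matching lower bound. They leave open general noise covariances and the choice of threshold. We ask how small the error of any method can be, and whether filtering attains it.

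The answer depends on how well clean pairs can be recognized. Let $\kappa$ be the mean square of the posterior probability that a pair is clean. It lies between $\eta^2$, its value when the data say nothing about which pairs are clean, and $\eta$, its value when they identify them.

\textbf{Contributions.} Let $d$ and $\gamma^{-1}$ be the dimension and noise level of a modality. Let $s=\rho^2/(1-\rho^2)$, where $\rho$ is the canonical correlation of a clean pair. For $d\ge2r$ and $n$ above an explicit polynomial threshold, the minimax squared error for the signal subspace is of order
\begin{equation}\label{eq:rates}
\frac{rd}{n}\cdot\frac{1+\gamma}{\gamma^2+\kappa s}\quad\text{(isotropic noise)},\qquad
\frac{rd}{n}\cdot\frac1{1+\gamma}\Big(1+\frac1{\kappa s}\Big)\quad\text{(unknown noise covariance)}.
\end{equation}
Theorem~\ref{thm:main}, the main result, attains the second rate by debiased filtering and applies to every noise covariance. Theorem~\ref{thm:iso} deduces the first rate. It improves on the bound of \cite{pod} under the same sample-size condition, and it is optimal with at most $\log^2(e/\eta)$ times as many samples. Theorem~\ref{thm:lower} gives both lower bounds. Proposition~\ref{prop:hard} shows that the algorithm of \cite{pod} does not satisfy the bound stated for it, because its student inherits a fixed fraction of the teacher's error.

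\section{Related work}

The closest work is \cite{pod}, from which we take the corruption model, the error metric and the sample-split pipeline. We know of no later improvement of its rate. The unfiltered rate is due to Nakada et al.\ \cite{nakada}. Sun et al.\ \cite{sun} show a gain from filtering for one-hidden-layer encoders, without a rate in $\eta$. Nicolicioiu et al.\ \cite{self} study repeated self-filtering empirically. Yamamoto and Wainwright \cite{rat} analyze, and reduce, the transfer of a teacher's bias to a student in prediction problems.

Two extreme cases are well studied. At $\eta=0$ the isotropic problem is PCA, whose minimax squared error is $rd(1+\gamma)/(n\gamma^2)$ \cite{cmw}. At $\eta=1$ the general problem is a form of canonical correlation analysis (CCA); see \cite{gao}. Our contribution is the term $\kappa s$ in Eq.~\eqref{eq:rates} and a method that attains it.

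Several of our tools come from elsewhere. Slawski et al.\ \cite{slawski} weight pairs by their posterior match probability in regression with shuffled data, and prove asymptotic normality at a fixed mismatch rate. Mutual information is known to govern the matching of Gaussian databases \cite{dai}. Our correction term comes from Stein's identity \cite{stein}, and resembles both one-step estimation \cite[Section 5.7]{vdv} and the Onsager term of approximate message passing \cite{amp}. Our lower bounds adapt Wahl's van Trees inequality on the orthogonal group \cite{wahl}.

\section{Setup}

Section~\ref{sec:model} gives the data model and the quantities that enter the rates. Section~\ref{sec:cl} recalls the learning problem.

\subsection{Bimodal data model}\label{sec:model}

We observe $n$ independent copies of
\[
x=Uz+\xi\in\R^d,\qquad \tx=\tU\widetilde z+\widetilde\xi\in\R^{\td},
\]
where $U$ and $\tU$ each have $r$ linearly independent columns.

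\begin{assumption}[Corruption model]\label{as:corr}
Let $c\sim\mathrm{Ber}(\eta)$, $\eta\in(0,1]$, and $z,z'\sim\N(0,\I_r)$ be independent. Then $\widetilde z=z$ if $c=1$ (a clean pair), and $\widetilde z=z'$ if $c=0$.
\end{assumption}
\begin{assumption}[General noise]\label{as:gen}
The vectors $\xi,\widetilde\xi$ are centered Gaussians with unknown positive definite covariances $\Sigma_\xi,\tS_\xi$. They are independent of each other and of $(c,z,z')$.
\end{assumption}
The model of \cite{pod} is the following special case.
\begin{assumption}[Isotropic noise]\label{as:iso}
In addition, $U,\tU$ have orthonormal columns, $\Sigma_\xi=\gamma^{-1}\I$ and $\tS_\xi=\tg^{-1}\I$.
\end{assumption}

Let $\Sigma=UU^\top+\Sigma_\xi$ and $\tS$ be the covariances of $x$ and $\tx$. The canonical correlations $1>\rho_1\ge\dots\ge\rho_r>0$ are the nonzero singular values of $R=\Sigma^{-1/2}U\tU^\top\tS^{-1/2}$. With $\Pi$ the orthogonal projector onto $\col(U)$, define
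\[
\MI=-\frac12\sum_{k=1}^r\log(1-\rho_k^2),\qquad s=\frac{\rho_r^2}{1-\rho_r^2},\qquad \chi^2=\|\Sigma_\xi\|\,\|\Pi\Sigma^{-1}\Pi\|.
\]
Here $\MI$ is the mutual information of a clean pair, and $\chi$ is a relative noise level. Under Assumption~\ref{as:iso} every $\rho_k$ equals $\rho$, and
\begin{equation}\label{eq:isopar}
\rho^{-2}=(1+\gamma^{-1})(1+\tg^{-1}),\qquad s=\frac{\gamma\tg}{1+\gamma+\tg},\qquad \chi^2=\frac1{1+\gamma}.
\end{equation}

\begin{definition}
Let $\pi=\Pr(c=1\mid x,\tx)$. The \emph{effective clean fraction} is $\kappa=\E[\pi^2]$.
\end{definition}
\begin{lemma}\label{lem:kappa}
The number $\kappa$ depends only on $\eta,\rho_1,\dots,\rho_r$. It satisfies $\kappa\ge\eta^2$ and
\[
\tfrac14\min\{\eta,\eta^2e^{\MI}\}\le\kappa\le\min\{\eta,\eta^2e^{2\MI}\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:score}.

\textbf{Notation.} We write $\E_1,\E_0$ for expectations over a clean and a corrupted pair, $\|\cdot\|$ for the operator norm, and $\phi(u)=1/(1+e^{-u})$. The constants $C,C_0,c_0>0$, and those hidden by $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. We fix a confidence parameter $t\ge1$ and put $D=\max\{d,\td,t\}$. The sample size $n=2N$ is even.

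\subsection{Contrastive learning formulation}\label{sec:cl}

Linear encoders $G\in\R^{r\times d}$ and $\tG\in\R^{r\times\td}$ give a pair the similarity $\langle Gx,\tG\tx\rangle$. The linear contrastive loss is $-\Tr(G\mathbf S\tG^\top)$ plus a positive multiple of $\|G^\top\tG\|_F^2$, where $\mathbf S$ is the centered sample cross-covariance. Its minimizers satisfy $G^\top\tG\propto\SVD_r(\mathbf S)$, the best rank-$r$ approximation \cite[Lemma 2.1]{nakada}. Following \cite{nakada,pod}, the error is
\[
\ERR(G,\tG)=\max\big\{\|\sin\Theta(G^\top,U)\|_F,\ \|\sin\Theta(\tG^\top,\tU)\|_F\big\},
\]
where $\Theta$ denotes the principal angles between column spaces. We usually state bounds for $U$. Exchanging the modalities gives the bounds for $\tU$.

\section{Baseline: filtering without debiasing}\label{sec:base}

Algorithm 1 of \cite{pod} trains a teacher on half of the data. It keeps the pairs of the other half whose similarity exceeds $\theta$, and trains a student on them. Under Assumptions~\ref{as:corr}--\ref{as:iso}, with $r\ge2$, $D=\max\{d,\td\}$ and $n\gtrsim D/(\eta^2\rho^2)$, Theorem 1 of \cite{pod} asserts that some $\theta$ gives
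\begin{equation}\label{eq:pod}
\ERR\lesssim\min\Big\{\frac1{\sqrt\eta},\,r\Big\}\sqrt{\frac{rD\,\mathrm{poly}(\gamma^{-1},\tg^{-1})}{n}}+\widetilde O\Big(\frac1n\Big)
\end{equation}
with probability $1-e^{-\Omega(D)}$. We prove the following in Appendix~\ref{app:hard}.

\begin{proposition}\label{prop:hard}
Under Assumptions~\ref{as:corr}--\ref{as:iso}, fix $r=\td=2$, $d\ge6$, $\gamma=\tg\ge1$ and $\eta\in(0,1]$. For every sequence of thresholds $\theta_n\in\R$, Algorithm 1 of \cite{pod} satisfies
\[
\liminf_{n\to\infty}\Pr\Big(\ERR\ge\frac{c_0}{\eta\gamma}\sqrt{\frac d{\gamma n}}\Big)\ge0.9 .
\]
A run that keeps fewer than two pairs has no defined loss, and is assigned the maximal error.
\end{proposition}

Taking $\gamma=1$, $d$ large and $\eta$ small shows that Eq.~\eqref{eq:pod} fails for that algorithm. The gap is in Step 5 of \cite[Appendix G]{pod}, which removes the teacher's error by increasing the teacher's regularization. This only rescales the scores, and the constants of \cite[Lemma 10]{pod} depend on that scale. The synthetic experiment of \cite{pod} has $\eta\gamma\ge10$, so it does not conflict with Proposition~\ref{prop:hard}.

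\section{Our approach: debiased teacher-based filtering}

Algorithm~\ref{alg} is again a single round of Train-Filter-Train. Its teacher is the (uncentered) contrastive solution on whitened inputs, which is CCA. Its filter applies a soft threshold to the teacher's log-likelihood ratio. Its student is a weighted cross-moment, plus a term that cancels the correlation created by the filter.

\begin{algorithm}
\caption{Debiased teacher-based filtering.}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} pairs $(x_i,\tx_i)_{i\le 2N}$, rank $r$, clean fraction $\eta$. Set $\theta=\log(1/\eta)$.
\State \textbf{Step 1 (Train):} Let $\hS,\hS',\widehat C$ be the averages of $x_ix_i^\top$, $\tx_i\tx_i^\top$, $x_i\tx_i^\top$ over $i\le N$. Compute
\[
\widehat R=\eta^{-1}\hS^{-1/2}\widehat C(\hS')^{-1/2},\qquad \SVD_r(\widehat R)=Q\Lambda\widetilde Q^\top .
\]
Put $G_T=Q^\top\hS^{-1/2}$, $\tG_T=\widetilde Q^\top(\hS')^{-1/2}$ and $\Gamma=\Lambda(\I-\Lambda^2)^{-1/2}$. Abort if $\|\Lambda\|\ge1$.
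\State \textbf{Step 2 (Filter):} For $i>N$, put $y_i=G_Tx_i$, $\ty_i=\tG_T\tx_i$, $\zeta_i=(\I-\Lambda^2)^{-1/2}(\ty_i-\Lambda y_i)$, and
\[
S_i=\tfrac12\big(\|\ty_i\|^2-\|\zeta_i\|^2-\log\det(\I-\Lambda^2)\big),\qquad w_i=\phi(S_i-\theta).
\]
\State \textbf{Step 3 (Train):} Output $G=H^\top$, where
\[
H=\frac1N\sum_{i>N}w_i\Big[x_i\zeta_i^\top+\hS G_T^\top\Gamma\big(\I-(1-w_i)\zeta_i\zeta_i^\top\big)\Big].
\]
Obtain $\tG$ by exchanging the modalities.
\end{algorithmic}
\end{algorithm}

For $\tau\in(0,1)$ and a large absolute constant $C_0$, define
\begin{equation}\label{eq:n0}
n_0=\frac{C_0\,\tau^{-C_0}D}{\eta^2\rho_r^2},\qquad
\kappa_n=\begin{cases}\kappa,&\text{if }\MI\ge100\log\frac{e}{\eta\tau},\\[2pt] \kappa\,(\eta^2/\kappa)^{\sqrt{n_0/n}},&\text{otherwise.}\end{cases}
\end{equation}
The difference between $\kappa_n$ and $\kappa$ is the cost of training the teacher. For $n\ge n_0$ we have $\eta^2\le\kappa_n\le\kappa$. By Lemma~\ref{lem:kappa}, $\kappa_n\asymp\kappa$ if $\MI\lesssim1$, and for every $\MI$ once $n\ge n_0\log^2(e/\eta)$.

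\begin{theorem}[General noise]\label{thm:main}
Under Assumptions~\ref{as:corr} and \ref{as:gen}, let $\tau\le1-\rho_1$ and $n\ge n_0$. With probability at least $1-Ce^{-t}$, the output of Algorithm~\ref{alg} satisfies
\[
\|\sin\Theta(G^\top,U)\|_F\lesssim\chi\sqrt{\frac{r(d+t)}{n}\Big(1+\frac1{\kappa_ns}\Big)} .
\]
\end{theorem}

Adding noise to the data removes $\tau$ from the sample size, at some cost in the SNR factors.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:corr} and \ref{as:gen}, suppose $U,\tU$ have orthonormal columns, $\|\Sigma_\xi\|\le\gamma^{-1}$ and $\|\tS_\xi\|\le\tg^{-1}$. Define $\rho$ by Eq.~\eqref{eq:isopar}. Add independent $\N(0,\I)$ noise to each $x_i$ and run Algorithm~\ref{alg}. If $n\gtrsim D/(\eta^2\rho^2)$, then with probability at least $1-Ce^{-t}$,
\[
\ERR(G,\tG)\lesssim\frac1{\rho^2}\sqrt{\frac{rD}{n\,\min\{\eta,\ \eta^2e^{c_0r\rho^2}\}}}.
\]
\end{corollary}

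When the noise is known to be isotropic, the covariance of $x$ also identifies $\col(U)$. Using it gives our result for the model of \cite{pod}.

\begin{theorem}[Isotropic noise]\label{thm:iso}
Under Assumptions~\ref{as:corr}--\ref{as:iso}, take $\tau=1/4$ in Eq.~\eqref{eq:n0}, and let $n\ge n_0\asymp D/(\eta^2\rho^2)$. Let $G$ be the output of Algorithm~\ref{alg} if $\kappa_ns>\gamma^2$. Otherwise let its rows be the top $r$ eigenvectors of $\hS$. With probability at least $1-Ce^{-t}$,
\[
\|\sin\Theta(G^\top,U)\|_F\lesssim\sqrt{\frac{r(d+t)}n\cdot\frac{1+\gamma}{\gamma^2+\kappa_ns}} .
\]
\end{theorem}

For the lower bound under unknown noise, a small enlargement of the isotropic model suffices. Let $\mathcal C$ be the class of instances whose second modality is as in Assumption~\ref{as:iso}, whose canonical correlations all equal the $\rho$ of Eq.~\eqref{eq:isopar}, and for which
\[
\tfrac12\I\preceq U^\top U\preceq\I,\qquad \tfrac12\gamma^{-1}\I\preceq\Sigma_\xi\preceq2\gamma^{-1}\I .
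\]
On this class $\Sigma\succeq\frac12(\Pi+\gamma^{-1}\I)$, so $\chi^2\le4/(1+\gamma)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge d\ge\max\{2r,3\}$. Let $\widehat U$ be any rank-$r$ estimator, which may know $\eta,\gamma,\tg$ and $\tU$.

(a) On some isotropic instance, with probability at least $1/2$,
\[
\|\sin\Theta(\widehat U,U)\|_F^2\gtrsim\min\Big\{r,\ \frac{rd}n\cdot\frac{1+\gamma}{\gamma^2+\kappa s}\Big\}.
\]
(b) If $n\ge d(1+\gamma)/(\kappa s)$, then on some instance in $\mathcal C$, with probability at least $1/4$,
\[
\|\sin\Theta(\widehat U,U)\|_F^2\gtrsim\frac{rd}{n(1+\gamma)}\Big(1+\frac1{\kappa s}\Big).
\]
\end{theorem}

Section~\ref{sec:analysis} outlines the proof of Theorem~\ref{thm:main}, and Appendices~\ref{app:main}--\ref{app:lower} contain all the proofs. We make three observations.

First, Theorem~\ref{thm:iso} with $t=\max\{d,\td\}$ has the model, sample size and confidence of Eq.~\eqref{eq:pod}. It removes the factor $\min\{1/\sqrt\eta,r\}$ and the remainder, allows $r=1$, and makes the SNR dependence explicit. The term $\gamma^2$ comes from PCA alone, so filtering improves the isotropic rate only when $\kappa s\gg\gamma^2$. The improvement can be polynomial. Take $d=\td$, $\tg=1$, $\gamma=\eta^2$ and $r\gtrsim\eta^{-2}\log(e/\eta)$. Then PCA and the unfiltered bound \cite[Corollary 1]{pod} both give $\eta^{-2}\sqrt{rd/n}$, while Theorem~\ref{thm:iso} gives $\eta^{-3/2}\sqrt{rd/n}$.

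Second, under unknown noise PCA is in general inconsistent, and the optimal error has three regimes. It does not depend on $\eta$ while $\kappa s\gtrsim1$. For smaller $\eta$ it scales as $1/\sqrt{\eta n}$, as long as $\eta\ge e^{-\MI}$. At fixed SNR this cutoff is exponentially small in $r$. For $\eta\le e^{-2\MI}$, no method beats $e^{-\MI}/(\eta\sqrt n)$. Thus the factor $1/\sqrt\eta$ extends to general noise when $\MI\ge\log(1/\eta)$, but it cannot hold uniformly in $\eta$.

Third, the single threshold $\theta=\log(1/\eta)$ is rate-optimal in all three regimes.

\section{Analysis of the filtering algorithm}\label{sec:analysis}

We condition on the teacher and write $v=(y,\ty)$, $\zeta$, $S$ and $w$ for the quantities of Step 2 on a fresh pair. Put
\[
\eps=\frac1\eta\sqrt{\frac Dn},\qquad \delta=\frac\eps{\rho_r}=\sqrt{\frac{n_0}n}\sqrt{\frac{\tau^{C_0}}{C_0}} .
\]
The symbol $C_\tau$ denotes a quantity of the form $C\tau^{-C}$, which may change between lines, and $O_\tau(\cdot)$ hides such a factor. These quantities do not depend on $C_0$. We choose $C_0$ last, so every $C_\tau\delta$ that occurs is as small as we need.

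\subsection{The score used for filtering}

The signal in $H$ is proportional to the clean mass $\eta\E_1w$, and its variance is proportional to $\E w^2$. For the ideal weight $w=\pi$, both equal $\kappa$. The next lemma, proved in Appendix~\ref{app:score}, says that the teacher's weights are nearly as good.

\begin{lemma}\label{lem:filter}
In the setting of Theorem~\ref{thm:main}, the following holds with probability $1-Ce^{-D}$ over the teacher. Let $p=\E_1w$. There is $\Psi\ge1$ with $\Psi^3\lesssim\kappa/\kappa_n$ such that, with $q=\kappa\Psi$:

(a) $\eta p\gtrsim\kappa/\Psi$, \ $\E_1[w\zeta\zeta^\top]\succeq\frac p3\I$, \ and \ $\|\E_1[wvv^\top]\|\le C_\tau p$.

(b) $\E w^2\lesssim q$, \ $\|\E[w^2\zeta\zeta^\top]\|\lesssim q$, \ and \ $\E[w^2(u^\top v)^{2k}]\le(C_\tau k)^kq$ for unit $u$ and integers $k\ge1$.
\end{lemma}

\subsection{Analysis of the selection bias}

A filter favors pairs that agree along the teacher's directions, so even the corrupted pairs that it keeps are correlated along those directions. The following identity isolates this effect. For $f:\R^{2r}\to\R^r$, let $J_{jk}=\partial f_k/\partial y_j$ and $\widetilde J_{jk}=\partial f_k/\partial\ty_j$.

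\begin{lemma}\label{lem:stein}
If $f$ is continuously differentiable, and $f$ and its derivatives grow at most polynomially, then
\[
\E[xf(v)^\top]-\Sigma G_T^\top\E J=\eta\,U\tU^\top\tG_T^\top\,\E_1\widetilde J .
\]
\end{lemma}
\begin{proof}
Given $c$, the vector $(x,v)$ is a centered Gaussian with $\mathrm{Cov}(x,y)=\Sigma G_T^\top$ and $\mathrm{Cov}(x,\ty)=c\,U\tU^\top\tG_T^\top$. Apply Gaussian integration by parts and average over $c$.
\end{proof}

The columns of the right side lie in $\col(U)$, whatever the teacher and the noise. We take
\begin{equation}\label{eq:f}
f=w\zeta,\qquad\text{for which}\qquad J=-w\,\Gamma\big(\I-(1-w)\zeta\zeta^\top\big).
\end{equation}
Then $H$ is the sample version of the left side. By Lemma~\ref{lem:filter}, and ignoring $\Psi$, its whitened signal is at least of order $\kappa\sqrt s$ and its sampling noise is of order $\sqrt{\kappa d/n}$. Their ratio gives the term $1/(\kappa s)$ in Theorem~\ref{thm:main}. Estimating $\Sigma$ gives the term $1$.

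\section{Conclusion and Broader Impacts}

In the bimodal Gaussian model, the value of filtering is measured by $\kappa$, and one debiased round extracts it up to constants. Our results have several limits. Algorithm~\ref{alg} takes $\eta$ as input, the switch in Theorem~\ref{thm:iso} also uses $\gamma$ and $\tg$, and the correction relies on Gaussianity. When $1\ll\MI\lesssim\log(e/(\eta\tau))$, we reach the optimal rate only with up to $\log^2(e/\eta)$ times $n_0$ samples. The sample size in Theorem~\ref{thm:main} also grows as $\rho_1\to1$.

This work is theoretical. It does describe one way in which a filtered dataset passes the errors of its filter on to later models, which matters when such datasets are reused.

\appendix

\section{Lemmas}

The first lemma is standard. It is Bernstein's inequality \cite[Theorem 2.10]{blm} with a union bound over $1/4$-nets \cite[Section 4.4]{hdp}.

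\begin{lemma}\label{lem:bern}
Let $X_1,\dots,X_N$ be independent copies of a random $m\times m'$ matrix $X$. Suppose $\E|u^\top Xh|^k\le k!\,\nu\,b^{k-2}$ for all unit $u,h$ and integers $k\ge2$. Then with probability at least $1-2e^{-t}$,
\[
\Big\|\frac1N\sum_iX_i-\E X\Big\|\lesssim\sqrt{\frac{\nu(m+m'+t)}N}+\frac{b(m+m'+t)}N .
\]
\end{lemma}

\begin{lemma}\label{lem:tilt}
Let $g$ be a standard Gaussian vector, $b\in\R$, $\beta\in(0,1]$ and $-1\le\mu_j\le1-\beta$. Put $w=\phi\big(b+\frac12\sum_j\mu_j(g_j^2-1)\big)$, $Z=\E w$ and $M=\diag(\mu_j)$. Then:

(a) $\frac Z2\I\preceq\E[wgg^\top]\preceq Z\big(\I+(\I-M)^{-1}\big)$.

(b) $\E[w(u^\top g)^{2k}]\le(2k-1)!!\,\beta^{-k}Z$ for unit $u$ and integers $k\ge1$.

(c) $|\partial_b\log Z|\le1$ and $|\partial_{\mu_j}\log Z|\le|\mu_j|/(2\beta)$.
\end{lemma}
\begin{proof}
Let $w',w''$ be $\phi',\phi''$ at the same argument, so $0\le w'\le w$ and $|w''|\le w$. Since $w$ is even in each coordinate, $\E[wm]=0$ for every monomial $m$ with an odd exponent. If $m=\prod_ig_i^{2k_i}$ and $k_j\ge1$, integration by parts gives
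\[
\E[wm]=(2k_j-1)\,\E[wm/g_j^2]+\mu_j\E[w'm].
\]
For $m=g_j^2$, this places $\E[wg_j^2]$ between $Z$ and $Z/(1-\mu_j)$, which proves (a). In general it gives $\E[wm]\le\beta^{-1}(2k_j-1)\E[wm/g_j^2]$. By induction $\E[wm]\le\beta^{-k}Z\,\E m$ in degree $2k$. The even monomials in $(u^\top g)^{2k}$ have nonnegative coefficients, so (b) follows. For (c), note that $\partial_bZ=\E w'$ and $\partial_{\mu_j}Z=\frac12\E[w'(g_j^2-1)]=\frac12\mu_j\E[w''g_j^2]$, and use (b).
\end{proof}

The last lemma is a version of the inequality of \cite{wahl} that holds in probability. Let $O=[u_1,\dots,u_d]$ be Haar distributed on the orthogonal group, and let $U=[u_1,\dots,u_r]$. For $k\le r<j$, let $\partial_{jk}$ be the derivative along the rotation with $\partial_{jk}u_k=u_j$ and $\partial_{jk}u_j=-u_k$ that fixes the other columns.

\begin{lemma}\label{lem:vt}
Suppose the data have a positive density $p_O$ that is smooth in $O$, and $\E(\partial_{jk}\log p_O)^2\le\mathcal F$ for all $k\le r<j$. If $m=r(d-r)\ge2$, then every rank-$r$ estimator satisfies
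\[
\Pr\Big(\|\sin\Theta(\widehat U,U)\|_F^2>\frac m{1000(\mathcal F+d)}\Big)\ge\frac12 .
\]
\end{lemma}
\begin{proof}
Let $\widehat P$ project onto $\col(\widehat U)$. The squared error is $\ell=r-\sum_{k\le r}u_k^\top\widehat Pu_k=\sum_{j>r}u_j^\top\widehat Pu_j$. Put $\psi_{jk}=u_j^\top\widehat Pu_k$. With the data held fixed,
\[
\partial_{jk}\ell=-2\psi_{jk},\qquad\sum_{j,k}\partial_{jk}\psi_{jk}=r\ell-(d-r)(r-\ell)=d\ell-m,\qquad\sum_{j,k}\psi_{jk}^2\le\ell .
\]
Let $h=e^{-\ell/b}$ with $b=m/(100(\mathcal F+d))$. By invariance of Haar measure, $\int\partial_{jk}(h\psi_{jk}p_O)\,dO=0$. Integrate over the data, sum over $j,k$, and apply Cauchy--Schwarz:
\[
m\,\E h\le\Big(d+\frac2b\Big)\E[h\ell]+\sqrt{m\mathcal F\,\E[h^2\ell]}\le\frac{db+2}e+\sqrt{\frac{m\mathcal Fb}{2e}} .
\]
Hence $\E h\le0.42$, and $\Pr(\ell\le b/10)\le0.42\,e^{0.1}<1/2$.
\end{proof}

\section{A proof of Proposition~\ref{prop:hard}}\label{app:hard}

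The notation of this section is local, and limits are as $n\to\infty$. By rotation we may take $\tU=\I_2$. Put $P=\I-UU^\top$ and $\eps_n=\sqrt{d/(\gamma n)}$.

Since $\td=2$, the map $\SVD_2$ is the identity. Let $M$ be the teacher's sample cross-covariance divided by $\eta$. After rescaling $\theta_n$, the filter is $w=\mathbf 1\{x^\top M\tx>\theta_n\}$. It suffices to treat subsequences along which $\theta_n\to\theta\in[-\infty,\infty]$. With bars denoting means over the retained pairs, put
\[
\mathbf S=\frac1N\sum_{i>N}w_i(x_i-\bar x)(\tx_i-\bar\tx)^\top,\qquad Q=\frac1N\sum_{i>N}w_i(\tx_i-\bar\tx)(\tx_i-\bar\tx)^\top .
\]
The row space of the student contains $\col(\mathbf S)$, so $\ERR\ge\|P\mathbf S\|_F/\|\mathbf S\|_F$.

\textbf{Step 1: The teacher's error.} We have $M\to U$ in probability. Condition on the $\tx_i$, $i\le N$. In a basis of $\col(P)$, the matrix $PM$ has $d-2$ independent centered Gaussian rows. Their covariance is the sample covariance of the $\tx_i$ divided by $\gamma\eta^2(N-1)$. So for large $n$, with probability at least $0.99$,
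\begin{equation}\label{eq:B1}
\sigma_{\min}(PM)\gtrsim\eps_n/\eta .
\end{equation}

\textbf{Step 2: The student's sampling noise.} Given $M$, the component of $x_i$ orthogonal to $\col[U,M]$ is independent of $(w_i,\tx_i)$. So, given also all $(w_i,\tx_i)$, the corresponding component of $\mathbf S$ has at least $d-4$ independent $\N(0,Q/(\gamma N))$ rows. With probability at least $0.99$,
\begin{equation}\label{eq:B2}
\|P\mathbf S\|_F\gtrsim\eps_n\sqrt{\Tr Q}.
\end{equation}

\textbf{Step 3: The case $\theta=\infty$.} By Cauchy--Schwarz, $\|U^\top\mathbf S\|_F^2\le\Tr Q\cdot N^{-1}\sum_iw_i\|U^\top x_i\|^2$. The last factor tends to zero in probability, because its mean given $M$ does. Also $\Tr Q>0$ almost surely when two or more pairs are kept. Hence $\ERR/\eps_n\to\infty$ in probability on the event~\eqref{eq:B2}, which proves the claim in this case.

\textbf{Step 4: The bias when $\theta<\infty$.} Let $T=x^\top U\tx$, and define
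\[
v=\E[\|\tx\|^2\mathbf 1\{T>\theta\}]>0,\qquad m=\E[T\mathbf 1\{T>\theta\}]>0 .
\]
The law of a pair and the filter are invariant under $(x,\tx)\mapsto-(x,\tx)$, and the selection probability has a positive limit. So centering changes $\mathbf S$ and $Q$ by $O_{\Pr}(1/n)$. Chebyshev's inequality, applied given $M$, shows that $\Tr Q\to v$ and $\mathbf S\to\E[x\tx^\top\mathbf 1\{T>\theta\}]$. The last matrix equals $(m/2)U$ by orthogonal invariance of the latent space.

Let $\mathbf S_M=\E[wx\tx^\top\mid M]$. Since $\E[w\|Px\|^2\|\tx\|^2\mid M]\to(d-2)v/\gamma$, we have $\|P(\mathbf S-\mathbf S_M)\|_F\lesssim\eps_n\sqrt v$ with probability at least $0.98$ for large $n$. Together with Eq.~\eqref{eq:B2}, this gives
\[
\|P\mathbf S\|_F\gtrsim\eps_n\sqrt v+\|P\mathbf S_M\|_F .
\]
Let $\varphi_M(\cdot\mid z,\tx)$ be the Gaussian density of $x^\top M\tx$ given $(M,z,\tx)$. Then $\E[w\xi\mid M,z,\tx]=\gamma^{-1}M\tx\,\varphi_M(\theta_n\mid z,\tx)$. Therefore
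\[
P\mathbf S_M=\gamma^{-1}PMK_n,\qquad K_n=\E[\varphi_M(\theta_n\mid z,\tx)\,\tx\tx^\top\mid M]\succeq0 .
\]
For $M$ near $U$ we have $\varphi_M\lesssim\sqrt\gamma/\|\tx\|$. Dominated convergence gives $\Tr K_n\to k:=\E[\varphi_U(\theta\mid z,\tx)\|\tx\|^2]$, where $k=0$ if $\theta=-\infty$. By Eq.~\eqref{eq:B1}, with probability at least $0.9$ for large $n$,
\begin{equation}\label{eq:B3}
\ERR\gtrsim\frac{\eps_n}{\eta\gamma}\cdot\frac{\eta\gamma\sqrt v+k}m .
\end{equation}

\textbf{Step 5: Comparing the bias with the signal.} It remains to show that $m\lesssim k+\eta\sqrt v$. Write $m_c,k_c$ for the values of $m,k$ given $c$, and put $\sigma^2=1+\gamma^{-1}\le2$. Given $c$, the variables $W_\pm=\|U^\top x\pm\tx\|^2/4$ are independent exponentials with means $\sigma^2\pm c$, and $T=W_+-W_-$. So $T$ has density
\[
p_c(u)=\frac1{2\sigma^2}\exp\Big(-\frac{|u|}{\sigma^2+c\operatorname{sign}u}\Big).
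\]
Since $U^\top x$ and $\tx$ are exchangeable,
\[
\E_c[\|\tx\|^2\mid T]=\E_c[W_++W_-\mid T]=|T|+(\sigma^4-c)/\sigma^2 .
\]
Hence $k_c=p_c(\theta)\big(|\theta|+(\sigma^4-c)/\sigma^2\big)$. Direct integration gives $m_0=\sigma^2k_0$ for every $\theta$. If $\theta\ge1$, then $m_1=(\sigma^2+1)(\theta+\sigma^2+1)p_1(\theta)\le12k_1$. If $\theta<1$, then $m_1\le\E_1W_+\le3$ and $v\ge\Pr(T>1)\gtrsim1$. In both cases $m=(1-\eta)m_0+\eta m_1\lesssim k+\eta\sqrt v$. Since $\gamma\ge1$, Eq.~\eqref{eq:B3} completes the proof. \qed

\section{Characterizing the score distribution}\label{app:score}

For $\Lambda=\diag(\lambda_k)$ with $0\le\lambda_k<1$, put
\[
\Omega_\Lambda=\begin{pmatrix}\I&\Lambda\\\Lambda&\I\end{pmatrix},\quad K=\I-\Omega_\Lambda^{-1},\quad\MI_\Lambda=-\tfrac12\log\det(\I-\Lambda^2),\quad B=(\I-\Lambda^2)^{-1/2}[-\Lambda,\ \I].
\]
Then $\zeta=Bv$, and $S=\MI_\Lambda+\frac12v^\top Kv$ is the log-likelihood ratio of $\N(0,\Omega_\Lambda)$ to $\N(0,\I)$. The eigenvalues of $K$ are $\pm\lambda_k/(1\pm\lambda_k)$. If $v\sim\N(0,\Omega)$, then in suitable standard Gaussian coordinates
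\begin{equation}\label{eq:quad}
S=b+\tfrac12\sum_j\mu_j(g_j^2-1),\qquad b=\MI_\Lambda+\tfrac12\Tr(K\Omega),
\end{equation}
where the $\mu_j$ are the eigenvalues of $\Omega^{1/2}K\Omega^{1/2}$. For $\Omega=\Omega_\Lambda$ they are $\pm\lambda_k$, and $b=\MI_\Lambda$.

Let $w=\phi(S-\theta)$ for any real $\theta$, and let $Z(\Omega)=\E w$. If all $\mu_j$ lie in $[-1,1)$, Lemma~\ref{lem:tilt}(a) gives
\begin{equation}\label{eq:sand}
\tfrac12Z(\Omega)\,B\Omega B^\top\preceq\E[w\zeta\zeta^\top]\preceq Z(\Omega)\,B\big(\Omega+(\Omega^{-1}-K)^{-1}\big)B^\top .
\end{equation}
In the coordinates $(y_k\pm\ty_k)/\sqrt2$, the matrices $\Omega_\Lambda$ and $(\Omega_\Lambda^{-1}-K)^{-1}$ are diagonal, with entries $1\pm\lambda_k$ and $(1\pm\lambda_k)/(1\mp\lambda_k)$. Row $k$ of $B$ has the two entries $\pm(1\mp\lambda_k)/\sqrt{2(1-\lambda_k^2)}$. Hence
\begin{equation}\label{eq:unit}
B\Omega_\Lambda B^\top=B(\Omega_\Lambda^{-1}-K)^{-1}B^\top=\I .
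\end{equation}

\subsection{A proof of Lemma~\ref{lem:kappa}}

Let $L$ be the likelihood ratio of a clean pair to a corrupted pair. Then $\pi=\eta L/(1-\eta+\eta L)$ and $\kappa=\E[c\pi]=\eta\E_1\pi$. Apply Eq.~\eqref{eq:quad} to the true canonical variates, with $\Lambda=\diag(\rho_k)$. On a clean pair,
\[
\log L=\MI+\tfrac12\sum_k\rho_k(g_k^2-g_{r+k}^2).
\]
This proves the first claim. It also gives $\Pr(L\ge e^\MI\mid c=1)=1/2$ and $\E_1L=e^{2\MI}$. The lower bound follows from $\pi\ge\frac12\min\{1,\eta L\}$, and the upper bound from the concavity of $\pi$ in $L$. Finally, $\kappa\ge(\E\pi)^2=\eta^2$. \qed

\subsection{A proof of Lemma~\ref{lem:filter}}

\textbf{Step 1: Accuracy of the teacher.} Put $a=\Sigma^{-1/2}x$ and $A=\Sigma^{1/2}G_T^\top$, so that $y=A^\top a$. Define $\widetilde a$ and $\tA$ likewise. Let $P_\perp$ project onto the orthogonal complement of $\col(R)$.

The vector $(a,\widetilde a)$ is a mixture of centered Gaussians with covariances at most $2\I$. By Lemma~\ref{lem:bern}, its sample second moment is within $O(\eta\eps)$ of its mean with probability $1-Ce^{-D}$. We work on this event. Let $Y=\Sigma^{1/2}\hS^{-1/2}$, and define $\widetilde Y$ likewise. Then $YY^\top$ and $\widetilde Y\widetilde Y^\top$ are $\I+O(\eps)$, and $\widehat R=Y^\top R\widetilde Y+O(\eps)$. Moreover $A=YQ$, so $A\Lambda=Y\widehat R\widetilde Q=R\tA+O(\eps)$. These facts and Weyl's inequality give
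\begin{equation}\label{eq:teacher}
|\lambda_k-\rho_k|\lesssim\eps,\qquad A^\top A,\ \tA^\top\tA=\I+O(\eps),\qquad A^\top R\tA=\Lambda+O(\eps),\qquad\|P_\perp A\|\lesssim\delta .
\end{equation}
In particular $\rho_k/2\le\lambda_k\le\min\{2\rho_k,1-\tau/2\}$. Given $c$, we have $v\sim\N(0,\Omega_c)$ with $\Omega_0=\I+O(\eps)$ and $\Omega_1=\Omega_\Lambda+O(\eps)$. Since $\eps\sum_k\rho_k\le\delta\sum_k\rho_k^2\le2\delta\MI$, we also have
\begin{equation}\label{eq:nuc}
\eps\sum_k\rho_k+\eps\|K\|_*+|\MI_\Lambda-\MI|\le C_\tau\delta\MI,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm.

\textbf{Step 2: Gaussian laws near $\Omega_\Lambda$.} Let $v\sim\N(0,\Omega)$ with $\Omega=\Omega_\Lambda+O(\eps)$. In Eq.~\eqref{eq:quad}, Weyl's inequality gives $\mu_j=\pm\rho_k+O_\tau(\eps)$, so $|\mu_j|\le\min\{2\rho_k,1-\tau/2\}$. Eq.~\eqref{eq:nuc} gives $|b-\MI|\le C_\tau\delta\MI$. By Eqs.~\eqref{eq:sand} and \eqref{eq:unit} and Lemma~\ref{lem:tilt}(b), for unit $u$ and $k\ge1$,
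\begin{equation}\label{eq:mom}
\tfrac13Z(\Omega)\I\preceq\E[w\zeta\zeta^\top]\preceq3Z(\Omega)\I,\qquad\E[w(u^\top v)^{2k}]\le(C_\tau k)^kZ(\Omega).
\end{equation}
Taking $\Omega=\Omega_1$ proves the last two claims of (a).

Let $p_*=\E_1[\eta L/(1+\eta L)]$. This is the value of $Z$ at $(b,\mu)=(\MI,\pm\rho_k)$. Integrating Lemma~\ref{lem:tilt}(c) along the segment between the two parameter values, and using Eq.~\eqref{eq:nuc}, gives
\begin{equation}\label{eq:stab}
|\log(Z(\Omega)/p_*)|\le C_\tau\delta\MI .
\end{equation}
We claim $\eta p_*\asymp\kappa$. Clearly $p_*\le\E_1\pi=\kappa/\eta$. If $\eta\le1/2$, then $\pi\le2\eta L/(1+\eta L)$. If $\eta>1/2$, then $p_*\ge1/6$, because $L\ge1$ on a clean pair with probability at least $1/2$.

\textbf{Step 3: Exponential moments on corrupted pairs.} We have $K\preceq\I/2$. So for $\lambda\in\{1/2,1\}$,
\[
\log\E_0e^{\lambda S}=\lambda\MI_\Lambda-\tfrac12\log\det(\I-\lambda K\Omega_0).
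\]
On the segment from $\I$ to $\Omega_0$ we have $\|(\I-\lambda K\Omega)^{-1}\|\lesssim1$. Replacing $\Omega_0$ by $\I$ therefore changes the right side by $O(\eps\|K\|_*)$. After this replacement, the right side is $0$ for $\lambda=1$. For $\lambda=1/2$ it is
\[
\sum_k\Big[\tfrac14\log(1-\lambda_k^2)-\tfrac12\log(1-\lambda_k^2/4)\Big]\le-\MI_\Lambda/4,
\]
because $1-u/4\ge(1-u)^{1/4}$. By Eq.~\eqref{eq:nuc}, $\E_0e^S\le e^{C_\tau\delta\MI}$ and $\E_0e^{S/2}\le e^{-\MI/5}$.

In the last two steps, $F$ stands for $1$, $(h^\top\zeta)^2$ or $(u^\top v)^{2k}$, with $h,u$ unit vectors. We use $\E[w^2F]\le\eta\E_1[wF]+\E_0[w^2F]$.

\textbf{Step 4: The case $\MI<100\log(e/(\eta\tau))$.} Reweighting $\N(0,\Omega_0)$ by $e^S$ gives $\N(0,\Omega_2)$, where $\Omega_2=(\Omega_0^{-1}-K)^{-1}=\Omega_\Lambda+O(\eps)$. Since $w\le\eta e^S$,
\[
\E_0[w^2F]\le\eta\,\E_0[e^S]\ \E_{\N(0,\Omega_2)}[wF].
\]
Apply Eqs.~\eqref{eq:mom} and \eqref{eq:stab} to $\Omega_1$ and $\Omega_2$. This proves (b) and $\eta p\gtrsim\kappa/\Psi$, with $\Psi=e^{C_\tau\delta\MI}$.

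By Lemma~\ref{lem:kappa}, $\min\{\MI,\log(1/\eta)\}\le\log(4\kappa/\eta^2)$. In the present case it follows that $\MI\le C_\tau(1+\log(\kappa/\eta^2))$. So for large $C_0$, $\Psi^3\le e\,(\kappa/\eta^2)^{\sqrt{n_0/n}}=e\kappa/\kappa_n$.

\textbf{Step 5: The case $\MI\ge100\log(e/(\eta\tau))$.} Now $\kappa\ge\eta/4$, and we take $\Psi=1$. On a clean pair, $S$ has mean at least $0.9\,\MI$ and variance $\frac12\sum_j\mu_j^2\le8\MI$. Since $\theta\le\MI/100$ and $\MI\ge100$, Chebyshev's inequality gives $p\ge1/4$. Thus $\eta p\asymp\kappa$, and Eq.~\eqref{eq:mom} bounds the clean part of (b). For the corrupted part, $w^4\le\min\{1,e^S\}\le e^{S/2}$, so
\[
\E_0[w^2F]\le e^{-\MI/10}(\E_0F^2)^{1/2}\le\eta\tau\,(\E_0F^2)^{1/2}.
\]
For the three choices of $F$, the last square root is at most $1$, $C/\tau$ and $(Ck)^k$. This proves (b). \qed

\section{A proof of Theorem~\ref{thm:main}}\label{app:main}

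We keep the notation $a,A,\tA,P_\perp$ of Appendix~\ref{app:score}. Put $\alpha=\sqrt{(d+t)/n}\lesssim\eta\eps$ and $E=\Sigma^{-1/2}\hS\Sigma^{-1/2}-\I$. Condition on a first half of the data for which Lemma~\ref{lem:filter} and Eq.~\eqref{eq:teacher} hold and $\|E\|\lesssim\alpha$. By Lemma~\ref{lem:bern}, this has probability $1-Ce^{-t}$.

Let $\bar U$ be an orthonormal basis of $\col(U)$. Then $V=\Sigma^{-1/2}\bar U(\bar U^\top\Sigma^{-1}\bar U)^{-1/2}$ is an orthonormal basis of $\col(R)$. With $f,J$ from Eq.~\eqref{eq:f}, let $X=af^\top-AJ$. Lemma~\ref{lem:stein} says that
\begin{equation}\label{eq:mean}
\E X=\eta R\tA\,\E_1\widetilde J=VF,\qquad F:=\eta V^\top R\tA\,\E_1\widetilde J\in\R^{r\times r}.
\end{equation}
Let $\bar X,\bar J$ be averages over the second half, and put $\Xi=\bar X-\E X$. Then
\begin{equation}\label{eq:dec}
\Sigma^{-1/2}H=VF+\Xi-EA\bar J .
\end{equation}

\textbf{Step 1: The signal.} By Gaussian integration by parts, $\E_1\widetilde J$ is the lower block of $\Omega_1^{-1}\E_1[wv\zeta^\top]$. The lower block of $\Omega_\Lambda^{-1}v$ is $(\I-\Lambda^2)^{-1/2}\zeta$. So Eq.~\eqref{eq:teacher} and Lemma~\ref{lem:filter}(a) give
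\[
A^\top VF=\eta A^\top R\tA\,\E_1\widetilde J=\eta\big(\Gamma\,\E_1[w\zeta\zeta^\top]+O_\tau(\eps p)\big).
\]
We have $\sigma_{\min}(\Gamma)\gtrsim\sqrt s\ge\rho_r$, while $C_\tau\eps=C_\tau\delta\rho_r$ is a small multiple of $\rho_r$. Since $\|A\|\le2$, it follows that $\sigma_{\min}(F)\gtrsim\eta p\sqrt s$. Therefore
\begin{equation}\label{eq:omega}
\omega:=\sqrt q\,\|F^{-1}\|\lesssim\sqrt{\frac{\Psi^3}{\kappa s}}\lesssim\frac1{\sqrt{\kappa_ns}}\le\frac1{\eta\rho_r},\qquad\text{and hence}\qquad\alpha(1+\omega)\lesssim\delta .
\end{equation}

\textbf{Step 2: Concentration.} Fix unit vectors $u\in\R^d$ and $h\in\R^r$. Given $c$, Gaussian regression gives $u^\top a=\nu+\ell_c^\top v$. Here $\nu$ is a centered Gaussian of variance at most $1$, independent of $v$, and
\[
\ell_c=\Omega_c^{-1}\begin{pmatrix}A^\top u\\c\,\tA^\top R^\top u\end{pmatrix}.
\]
Thus
\[
u^\top Xh=w\Big[\nu\,(h^\top\zeta)+(\ell_c^\top v)(h^\top\zeta)+u^\top A\Gamma h-(1-w)(u^\top A\Gamma\zeta)(h^\top\zeta)\Big].
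\]
Each term in the bracket is bounded by $C_\tau$ times a product of at most two factors of the form $|\nu|$ or $|u'^\top v|$, with $u'$ a unit vector. For $k\ge2$ we have $w^k\le w^2$. So the AM--GM inequality and Lemma~\ref{lem:filter}(b) give $\E|u^\top Xh|^k\le k!\,C_\tau^k\,q$. The same bound holds for $J$.

If $u=P_\perp u$, then $R^\top u=0$ and $\|A^\top u\|\lesssim\delta$. The last three terms then carry a factor $C_\tau\delta$, so
\[
\E(u^\top Xh)^2\lesssim\E[w^2(h^\top\zeta)^2]+C_\tau\delta^2q\lesssim q .
\]
Apply Lemma~\ref{lem:bern} with $b=C_\tau$. The variance parameter is $Cq$ for $P_\perp X$, and $C_\tau q$ for $X$ and $J$. The second term of that lemma is $C_\tau\alpha^2\le\alpha\eta\le\alpha\sqrt q$. With probability $1-Ce^{-t}$,
\begin{equation}\label{eq:conc}
\|P_\perp\Xi\|\lesssim\alpha\sqrt q,\qquad\|\Xi\|+\|\bar J-\E J\|\le C_\tau\alpha\sqrt q .
\end{equation}

\textbf{Step 3: The estimated covariance.} Multiplying Eq.~\eqref{eq:mean} by $A^\top$ gives $A^\top A\,\E J=\E[yf^\top]-A^\top VF$. By Cauchy--Schwarz and Lemma~\ref{lem:filter}(b), $\|\E[yf^\top]\|\lesssim\sqrt q$. With Eq.~\eqref{eq:conc}, this yields $\|\bar JF^{-1}\|\lesssim1+\omega$.

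Put $\Delta=(\Xi-EA\bar J)F^{-1}$. By Eqs.~\eqref{eq:dec}--\eqref{eq:conc},
\[
\Sigma^{-1/2}HF^{-1}=V+\Delta,\qquad\|\Delta\|\le C_\tau\delta\le\tfrac12,\qquad\|P_\perp\Delta\|\lesssim\alpha(1+\omega).
\]

\textbf{Step 4: The subspace error.} We have $V+\Delta=V(\I+V^\top\Delta)+P_\perp\Delta$. So $H$ has rank $r$, and $\col(H)=\col(\bar U+W)$ with
\[
W=\Sigma^{1/2}P_\perp\Delta\,(\I+V^\top\Delta)^{-1}(\bar U^\top\Sigma^{-1}\bar U)^{1/2}.
\]
The matrix $\Sigma^{-1/2}UU^\top\Sigma^{-1/2}$ is at most $\I$ and has range $\col(V)$, so it is at most $VV^\top$. Hence $\Sigma^{1/2}P_\perp\Sigma^{1/2}\preceq\Sigma_\xi$, and $\|W\|\le2\chi\|P_\perp\Delta\|$.

Let $\widehat P$ project onto $\col(H)$. Then $(\I-\widehat P)\bar U=-(\I-\widehat P)W$, so
\[
\|\sin\Theta(H,U)\|_F\le\sqrt r\,\|W\|\lesssim\chi\sqrt r\,\alpha(1+\omega).
\]
Eq.~\eqref{eq:omega} completes the proof. \qed

\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:iso}}

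\begin{proof}[Proof of Corollary~\ref{cor}]
After the noise is added, $U^\top\Sigma^{-1}U$ has eigenvalues in $[(2+\gamma^{-1})^{-1},1/2]$, and $\tU^\top\tS^{-1}\tU$ has eigenvalues in $[(1+\tg^{-1})^{-1},1]$. So $\rho^2/2\le\rho_k^2\le1/2$, and $\tau=1/4$ is allowed. Also $s\ge\rho^2/2$, $\MI\ge r\rho^2/4$, and $\chi^2\le\rho^{-2}$ for both modalities.

Take $n\ge4n_0$. If $\MI\ge100\log(4e/\eta)$, then $\kappa_n\ge\eta/4$. Otherwise Lemma~\ref{lem:kappa} gives
\[
\kappa_n/\eta^2\ge(\kappa/\eta^2)^{1/2}\gtrsim\min\{1/\eta,e^\MI\}^{1/2}\gtrsim e^{\MI/200}.
\]
Now apply Theorem~\ref{thm:main} to both modalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Suppose $\kappa_ns>\gamma^2$. Since $\kappa_ns\le s\le\gamma$, we have $\gamma<1$ and $\rho^2<1/2$. So Theorem~\ref{thm:main} applies with $\tau=1/4$, and
\[
\chi^2\Big(1+\frac1{\kappa_ns}\Big)\le\frac2{\kappa_ns}\le\frac{4(1+\gamma)}{\gamma^2+\kappa_ns}.
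\]
Otherwise it suffices to prove the classical PCA bound $\sqrt r\,\beta$, where $\beta=\alpha\sqrt{1+\gamma}/\gamma$ and $\alpha,E$ are as in Appendix~\ref{app:main}. The error is at most $\sqrt r$, so we may assume that $\beta$ is small. Write $\hS-\gamma^{-1}\I=UU^\top+E'$ with $E'=\Sigma^{1/2}E\Sigma^{1/2}$. On the event $\|E\|\lesssim\alpha$ we have $\|E'\|\lesssim\alpha+\beta$ and $\|(\I-\Pi)E'\|\lesssim\beta$. So the top $r$ eigenvalues of $UU^\top+E'$ are at least $1/2$. Multiplying the eigenvector equation by $\I-\Pi$ gives $\|(\I-\Pi)G^\top\|\le2\|(\I-\Pi)E'\|\lesssim\beta$.
\end{proof}

\section{A proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Step 1: Fisher information.} Let $(y,\tx)$ have the law of $(U^\top x/\sqrt{1+\gamma^{-1}},\ \tx)$ in the isotropic model. This law does not depend on $U$. For $\beta>0$ and an orthogonal matrix $O=[U,U_\perp]$, consider
\begin{equation}\label{eq:fam}
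x=Uy+\beta U_\perp g,\qquad g\sim\N(0,\I_{d-r})\text{ independent of }(y,\tx).
\end{equation}
Put $\ty=\tU^\top\tx/\sqrt{1+\tg^{-1}}$ and $\zeta=(\ty-\rho y)/\sqrt{1-\rho^2}$. Up to terms free of $O$, the log-density of one pair is
\[
-\tfrac12\|y\|^2+\log(1-\eta+\eta L)-\frac{\|U_\perp^\top x\|^2}{2\beta^2},\qquad y=U^\top x,\quad\log L=\MI+\tfrac12(\|\ty\|^2-\|\zeta\|^2).
\]
Index $g$ by $j>r$. Since $\partial_{jk}y_k=\beta g_j$ and $\partial_{jk}(u_j^\top x)=-y_k$,
\[
\partial_{jk}\log p_O=g_j\big[(\beta^{-1}-\beta)y_k+\beta\sqrt s\,\pi\zeta_k\big].
\]
We have $\E[y_k\pi\zeta_k]=\eta\E_1[y_k\zeta_k]=0$. We also have $\E[\pi^2\zeta_k^2]=\eta\E_1[\pi\zeta_k^2]\le2\kappa$. For $\eta<1$ this follows from Eqs.~\eqref{eq:sand} and \eqref{eq:unit} with $\Lambda=\rho\I$ and $\theta=\log((1-\eta)/\eta)$, and for $\eta=1$ it is immediate. So $n$ pairs satisfy the hypothesis of Lemma~\ref{lem:vt} with
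\begin{equation}\label{eq:fisher}
\mathcal F=n\big[(\beta^{-1}-\beta)^2+2\beta^2\kappa s\big].
\end{equation}

\textbf{Step 2: Part (a).} With $\beta^2=1/(1+\gamma)$, Eq.~\eqref{eq:fam} is the isotropic model up to a rescaling of $x$. In this case $\mathcal F=n(\gamma^2+2\kappa s)/(1+\gamma)$. Lemma~\ref{lem:vt} gives the claimed probability on average over $U$, and hence for some $U$.

\textbf{Step 3: Part (b).} The class $\mathcal C$ contains the isotropic instances. Since $\kappa s\le\gamma$ and $n\ge d$, part (a) gives the lower bound $rd/(n(1+\gamma))$. It remains to prove the lower bound $rd/(n(1+\gamma)\kappa s)$.

Take $\beta=1$ in Eq.~\eqref{eq:fam}, so that $x$ has covariance $\I$. Also reveal $Y=bU+W$, where $W$ is an independent standard Gaussian $d\times r$ matrix and $b=C\sqrt{d(1+\gamma)}$. This adds $b^2$ to the Fisher information in each direction. By Eq.~\eqref{eq:fisher} and the assumption on $n$,
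\[
\mathcal F+d=2n\kappa s+b^2+d\lesssim n\kappa s .
\]
We now turn these data into an instance of $\mathcal C$. Fix $U_0$ with orthonormal columns, and put $\Sigma_0=U_0U_0^\top+\gamma^{-1}\I$. Let $O_Y$ be an orthogonal matrix, measurable in $Y$, that maps $\col(Y)$ to $\col(U_0)$. Put $V=O_YU$, and replace each $x_i$ by $\Sigma_0^{1/2}O_Yx_i$. Given $(O,Y)$, the new pairs satisfy Assumptions~\ref{as:corr} and \ref{as:gen} with all canonical correlations equal to $\rho$. Their loading matrix and noise covariance are
\[
U'=\sqrt{\frac\gamma{1+\gamma}}\,\Sigma_0^{1/2}V,\qquad\Sigma_\xi'=\frac1{1+\gamma}\,\Sigma_0^{1/2}\big(\I+\gamma(\I-VV^\top)\big)\Sigma_0^{1/2}.
\]
If $C$ is large, then with probability at least $0.9$,
\[
\|VV^\top-U_0U_0^\top\|\le\frac{\|W\|}b\le\frac1{4\sqrt{1+\gamma}} .
\]
On this event $\frac12\I\preceq U'^\top U'\preceq\I$. If $V$ were $U_0$, we would have $\Sigma_\xi'=\gamma^{-1}\I$. Replacing $U_0$ by $V$ changes the norm $(\|u\|^2+\gamma\|(\I-U_0U_0^\top)u\|^2)^{1/2}$ by at most $\|u\|/4$. So $\frac9{16}\gamma^{-1}\I\preceq\Sigma_\xi'\preceq\frac{25}{16}\gamma^{-1}\I$, and the instance lies in $\mathcal C$.

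Suppose an estimator has squared error at most $\epsilon$ with probability at least $3/4$ on every instance of $\mathcal C$. Run it on the new pairs, and map its output back by $M=O_Y^\top\Sigma_0^{-1/2}$. This map sends $\col(U')$ to $\col(U)$ and has condition number $\sqrt{1+\gamma}$.

An invertible map $M$ increases $\|\sin\Theta\|_F$ by at most a factor of its condition number. Indeed, if $X$ has orthonormal columns and $P_{\mathcal Y}$ projects onto a subspace $\mathcal Y$, then $(\I-P_{M\mathcal Y})MX=(\I-P_{M\mathcal Y})M(\I-P_{\mathcal Y})X$, and orthonormalizing $MX$ costs a factor of at most $\|M^{-1}\|$.

We thus estimate $\col(U)$ with squared error at most $(1+\gamma)\epsilon$, with probability at least $0.9\cdot0.75>1/2$. Lemma~\ref{lem:vt} forces $(1+\gamma)\epsilon\gtrsim rd/(n\kappa s)$, which proves (b). \qed

\end{document}
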